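# A note on isoperimetric Efron-Stein inequalities

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $f$ be a bounded function of independent variables and $V^+(f)$ the one-sided variance proxy of Boucheron, Lugosi and Massart [6]. In the notation recalled in Section 3, the main result of [1] (Theorem 2 there) is the entropy bound

$$S_f(\beta)\le \frac{\beta^2}{2}E_{\beta f}\left[V^+(f)\right],\qquad \beta>0. \tag{1}$$

We show that (1) is a limiting case of a sharp isoperimetric inequality, valid on every finite product of probability spaces. If $I$ is the Gaussian isoperimetric function and $f\le 0$ is bounded, then

$$I\left(Ee^f\right)\le E\sqrt{I(e^f)^2+e^{2f}V^+(f)}.$$

Theorem 3 proves this with the square in $V^+$ replaced by the smallest possible function of the increments, and gives a version without the sign condition. Its limiting cases include both (1) and the Gaussian isoperimetric inequality.

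We deduce entropy bounds which use the first thermal moment of $\sqrt{V^+}$ in place of the second, at the price of an additive term. We also restore the missing factor in the tail bounds of [1]. For example, $V^+(f)\le 1$ implies $\Pr\{f-Ef\ge t\}\le (15/t)e^{-t^2/2}$ for $t>0$, and the order $1/t$ is optimal.

## 2 A bound in one variable

Let $\zeta$ be standard normal, with density $\varphi$ and distribution function $\Phi$, and let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Then $I'=-\Phi^{-1}$ and $II''=-1$. Put $J(a)=I(\min\{a,1/2\})$ for $a>0$.

Below, $K$ denotes either $I$ on $U=(0,1)$ or $J$ on $U=(0,\infty)$. In both cases $K$ is positive, concave and $C^1$, with $K'(a)\le K(a)/a$ and, for $a\neq 1/2$, $-K''(a)\le 1/K(a)$. We will also use

$$2I'(a)+\frac{I(a)}{1-a}\le \frac{2I(a)}{a},\qquad 0<a<1. \tag{2}$$

To check this, write $a=\Phi(x)$. Since $I(a)=\operatorname{Cov}(\zeta,1_{\zeta>x})$, we have $I(a)^2\le a(1-a)$. For $a\le 1/2$ this gives

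$$I(a)-aI'(a)=\int_0^a\frac{s\,ds}{I(s)}\ge\frac{a^2}{2I(a)}\ge\frac{aI(a)}{2(1-a)}.$$

For $a\ge 1/2$, use that $\eta(x)=E[\zeta-x\mid\zeta>x]$ is nonincreasing, by log-concavity. Then $I(a)/(1-a)=\eta(x)+x\le\eta(-x)+x=I(a)/a-2I'(a)$.

Define

$$\rho(t)=2\left(e^{-t_+}-1+t_+\right),\qquad c(u,a)=u^2\rho\left(\ln\frac ua\right)\quad (u,a>0).$$

Thus $c(u,a)=0$ for $a\ge u$. We have

$$\rho(t)\le \frac{t^2}{1+t/3}\le t^2,\qquad t\ge 0, \tag{3}$$

because $t^2-(1+t/3)\rho(t)$ and its derivative vanish at $0$, while its second derivative is $\frac23\left(1-(1+t)e^{-t}\right)\ge0$.

**Lemma 1** *Let $u\in U$, and let $Y$ take finitely many values in $(0,u]$, with mean $m$. Put $T(a)=K(a)+K'(a)(u-a)$. Then*

$$T(m)+K(m)-EK(Y)\le\sqrt{K(u)^2+Ec(u,Y)}.$$

**Proof.** The case $m=u$ is trivial, so let $m<u$. Write $c(a)=c(u,a)$. On $(0,u)$,

$$c'(a)=-2u(u-a)/a,\qquad c''(a)=2u^2/a^2,\qquad K(u)\le T(a)\le uK(a)/a.$$

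Since $T'=(u-a)K''$, we get $-(T^2)'\le 2(u-a)T/K\le -c'$. Integration from $a$ to $u$ gives

$$T(a)^2\le K(u)^2+c(a). \tag{4}$$

*The case $K=J$.* For $a<\min\{u,1/2\}$ we have $(T+J)''=(u-a)I'/I^2\ge0$. If $u>1/2$, then $T+J$ has negative left derivative at $1/2$ and is constant afterwards. So $T+J$ is convex on $(0,u]$, and

$$T(m)+J(m)-EJ(Y)\le ET(Y)\le\sqrt{E\left[T(Y)^2\right]}.$$

Now apply (4).

*The case $K=I$, two values.* For $0<a\le m$, let $Y_a$ equal $a$ with probability $(u-m)/(u-a)$, and $u$ otherwise. Its mean is $m$. Set

$$G(a)=T(m)+I(m)-EI(Y_a),\qquad H(a)=I(u)^2+Ec(Y_a).$$

By (4), $G(m)^2\le H(m)$. With $N(a)=-(u-a)c'(a)-c(a)$, differentiation gives

$$-(H-G^2)'(a)=\frac{u-m}{(u-a)^2}\Big(N(a)-2G(a)\big(T(a)-I(u)\big)\Big).$$

Hence $G^2\le H$ on $(0,m]$, provided that

$$G(a)\le T(a)\qquad\text{and}\qquad 2T(a)\big(T(a)-I(u)\big)\le N(a). \tag{5}$$

For the first inequality, let $\ell$ be the chord of $I$ over $[a,u]$. The function $T+I-\ell$ equals $T(a)$ at $a$ and $G(a)$ at $m$, so it suffices to show that it is nonincreasing. For $a<s<u$, concavity gives $\ell'\ge (I(u)-I(s))/(u-s)$, and shows that $(u-s)/I(s)$ is nonincreasing in $s$. Therefore

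$$I'(s)-\ell'\le\frac{T(s)-I(u)}{u-s}=\frac1{u-s}\int_s^u\frac{u-y}{I(y)}\,dy\le\frac{u-s}{I(s)}=-T'(s).$$

We prove the second inequality in (5) for all $a\in(0,u]$. Both sides vanish at $a=u$. Their derivatives are $-2(2T(a)-I(u))(u-a)/I(a)$ and $-2u^2(u-a)/a^2$. So it suffices that $2T(a)-I(u)\le I(a)u^2/a^2$. By concavity $I(u)\ge I(a)(1-u)/(1-a)$, and then (2) gives

$$2T(a)-I(u)\le I(a)+(u-a)\left(2I'(a)+\frac{I(a)}{1-a}\right)\le I(a)\left(1+\frac{2(u-a)}a\right)\le I(a)\frac{u^2}{a^2}.$$

*The case $K=I$, general $Y$.* By concavity, $EI(Y_a)$ is at most $EI(Y)$ for $a=\min Y$, and at least $EI(Y)$ for $a=m$. Choose $a$ with $EI(Y_a)=EI(Y)$. It remains to show that $Ec(Y)\ge Ec(Y_a)$.

Let $\delta(s)=E(s-Y)_+-E(s-Y_a)_+$. As the means agree, Taylor's formula at $u$ gives

$$EF(Y)-EF(Y_a)=\int_0^u\delta F''\qquad\text{for }F\in C^2(0,u].$$

In particular $\int_0^u\delta/I=0$. The function $\delta$ is nonnegative on $(0,a]$, convex on $[a,u]$ and zero at $u$. So there is $s_0\in[a,u]$ with $\delta\ge0$ before $s_0$ and $\delta\le0$ after it. Since $(c''I)(s)=2u^2I(s)/s^2$ is decreasing,

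$$Ec(Y)-Ec(Y_a)=\int_0^u\frac{\delta(s)}{I(s)}\Big((c''I)(s)-(c''I)(s_0)\Big)ds\ge0.$$

■

**Lemma 2** *Let $u$ be a measurable function on a probability space $(\Omega,\mu)$, with values in a compact subset of $U$. Then*

$$K(Eu)\le E_{x\sim\mu}\sqrt{K(u(x))^2+E_{x'\sim\mu}\left[c(u(x),u(x'))\right]}.$$

**Proof.** Both sides depend only on the law of $u$ and are continuous under uniform approximation. We may therefore take $u$ to be a nondecreasing step function on $(0,1)$ with Lebesgue measure. The idea is to add the values of $u$ in increasing order. Put

$$C(t)=\int_0^1c(u(t),u(s))\,ds=\int_0^tc(u(t),u(s))\,ds,\qquad m(\tau)=\frac1\tau\int_0^\tau u,$$

$$R(\tau)=\int_0^\tau\sqrt{\tau K(u(t))^2+C(t)}\,dt,\qquad L(\tau)=\tau^{3/2}K(m(\tau)).$$

The claim is $R(1)\ge L(1)$. The functions $R$ and $L$ are continuous and piecewise $C^1$, and they agree on the first step of $u$. It is thus enough to show that $R'(\tau)\ge L'(\tau)$ whenever $R(\tau)<L(\tau)$ and $u$ does not jump at $\tau$.

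Fix such a $\tau$, and let $Y=u(t)$ with $t$ uniform on $(0,\tau)$. Write $m=m(\tau)$ and $j=EK(Y)$, and define $T$ as in Lemma 1 for the point $u(\tau)$. Then

$$L'(\tau)=\sqrt\tau\left(T(m)+\tfrac12K(m)\right),$$

$$R'(\tau)=\sqrt\tau\sqrt{K(u(\tau))^2+Ec(u(\tau),Y)}+\frac12\int_0^\tau\frac{K(u(t))^2\,dt}{\sqrt{\tau K(u(t))^2+C(t)}}.$$

By Cauchy-Schwarz and $R(\tau)<L(\tau)$, the last term is at least

$$\frac{\tau^2j^2}{2R(\tau)}\ge\frac{\sqrt\tau\,j^2}{2K(m)}\ge\sqrt\tau\left(j-\tfrac12K(m)\right).$$

Lemma 1 now gives $R'(\tau)\ge L'(\tau)$. ■

## 3 Notation and background

We keep the notation of [1] and [11]. Let $(\Omega,\mu)=\prod_{k=1}^n(\Omega_k,\mu_k)$ be a product of arbitrary probability spaces, and write $\mathcal A(\Omega)$ for its bounded measurable real functions. The operator $S^k_y$ sets the $k$-th argument equal to $y$, and $E_k$ integrates over that argument. The thermal measure is $d\mu_{\beta f}=e^{\beta f}d\mu/Ee^{\beta f}$, with expectation $E_{\beta f}$ and variance $\sigma^2_{\beta f}$. The entropy $S_f(\beta)=\beta E_{\beta f}[f]-\ln Ee^{\beta f}$ satisfies Herbst's identity

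$$\ln Ee^{\beta(f-Ef)}=\beta\int_0^\beta\frac{S_f(\gamma)}{\gamma^2}\,d\gamma. \tag{6}$$

We also need the nonincreasing function $w(x)=J(x)/x$. For all $x>0$,

$$w(x)^2\le 1+2\left(\ln\tfrac1x\right)_+, \tag{7}$$

$$2\ln\tfrac1x\le w(x)^2+\ln\left(2\pi w(x)^2\right)\le (w(x)+1)^2. \tag{8}$$

Indeed, if $x=1-\Phi(z)$ with $z\ge0$, then $w=w(x)=E[\zeta\mid\zeta>z]\ge z$. Jensen's inequality gives $e^{w^2}\le E[e^{w\zeta}\mid\zeta>z]\le e^{w^2/2}/x$. If $x>1/2$, then $w<1$. This proves (7). In both cases $xw=J(x)\ge\varphi(w)$, which is the first part of (8). The second part follows from $\ln w\le w-1$.

Finally, the Mills ratio expansion $w=z+1/z+O(z^{-3})$ shows that $x\,(w^2)'(x)=-2w(w-z)\to-2$ as $x\to0$. Hence, uniformly for bounded $t$,

$$w(\epsilon e^t)^2=w(\epsilon)^2-2t+o(1)\qquad(\epsilon\to0). \tag{9}$$

## 4 Isoperimetric Efron-Stein inequalities

For $f\in\mathcal A(\Omega)$ let

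$$V^+(f)=\sum_kE_{y\sim\mu_k}\left[(f-S^k_yf)_+^2\right],\qquad V^\rho(f)=\sum_kE_{y\sim\mu_k}\left[\rho(f-S^k_yf)\right].$$

By (3), $V^\rho(f)\le V^+(f)$.

**Theorem 3** *For every $f\in\mathcal A(\Omega)$,*

$$J\left(Ee^f\right)\le E\sqrt{J(e^f)^2+e^{2f}V^\rho(f)}. \tag{10}$$

*If $f\le0$, then also*

$$I\left(Ee^f\right)\le E\sqrt{I(e^f)^2+e^{2f}V^\rho(f)}. \tag{11}$$

*In particular, both inequalities hold with $V^+$ in place of $V^\rho$.*

**Proof.** We first show that $\sqrt c$ is jointly convex. We have $\sqrt{c(u,a)}=u\chi(a/u)$, where $\chi(s)=\sqrt{2(s-1-\ln s)}$ for $s\le1$ and $\chi(s)=0$ for $s\geq 1$. On $(0,1)$ the function $\chi$ decreases, $\chi(s)\ge1-s$, and

$$\chi\chi''=s^{-2}\left(1-(1-s)^2/\chi^2\right)\ge0.$$

So $\chi$ is convex on $(0,\infty)$, and its perspective $\sqrt c$ is convex as well.

Put $\Gamma_k(u)=\left(E_{y\sim\mu_k}c(u,S^k_yu)\right)^{1/2}$. For $l\ne k$, the inequalities of Jensen and Minkowski now give $\Gamma_k(E_lu)\le E_l\Gamma_k(u)$.

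The rest is Bobkov's tensorization argument [4]. If $u$ takes values in a compact subset of $U$, Minkowski's inequality and Lemma 2 in the last variable give

$$\begin{aligned}
E_n\sqrt{K(u)^2+\sum_{k\le n}\Gamma_k(u)^2}&\ge\sqrt{\Big(E_n\sqrt{K(u)^2+\Gamma_n(u)^2}\Big)^2+\sum_{k<n}\big(E_n\Gamma_k(u)\big)^2}\\
&\ge\sqrt{K(E_nu)^2+\sum_{k<n}\Gamma_k(E_nu)^2}.
\end{aligned}$$

By induction, $K(Eu)\le E\sqrt{K(u)^2+\sum_k\Gamma_k(u)^2}$. Since $\sum_k\Gamma_k(e^f)^2=e^{2f}V^\rho(f)$, this proves (10). For (11), take $u=e^{f-\epsilon}$ and let $\epsilon\downarrow0$. ■

Inequalities of the form (11) originate with Bobkov [4], who proved one on the uniform discrete cube with a two-sided gradient. Bobkov and Götze [5] treat biased cubes and product measures on lattices, with constants that depend on the marginals. Chen, Chen and Zhang [7] treat dependent measures on the cube under curvature assumptions. Theorem 3 has the Gaussian constant for all marginals, and for this it matters that the increments are those of $\ln u$. With $CV^+(u)$ in place of $u^2V^\rho(\ln u)$, the inequality fails for every constant $C$, as one sees from $n=1$ and the indicator of a set of small measure.

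Applying (10) to $\beta f+\ln\epsilon$ and normalizing gives its thermal form: for all $\beta,\epsilon>0$,

$$w\left(\epsilon Ee^{\beta f}\right)\le E_{\beta f}\sqrt{w\left(\epsilon e^{\beta f}\right)^2+V^\rho(\beta f)}. \tag{12}$$

For fixed $f$ and $\beta$ this is a family of inequalities indexed by $\epsilon$, and (1) follows from its endpoint.

**Corollary 4** *For $f\in\mathcal A(\Omega)$ and $\beta>0$,*

$$S_f(\beta)\le\frac12E_{\beta f}\left[V^\rho(\beta f)\right]\le\frac{\beta^2}2E_{\beta f}\left[V^+(f)\right].$$

**Proof.** Subtract $w(\epsilon)$ from both sides of (12), multiply by $w(\epsilon)$, and let $\epsilon\to0$. Since $w(\epsilon)\to\infty$, (9) gives $-\ln Ee^{\beta f}\le E_{\beta f}\left[-\beta f+V^\rho(\beta f)/2\right]$. ■

This limit is Beckner's derivation of the Gaussian logarithmic Sobolev inequality from Bobkov's inequality (see [8]). The function $\rho$ is familiar from the modified logarithmic Sobolev inequalities of Massart [10] and Wu [14].

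Next we show that Theorem 3 is sharp, also in situations where (1) gives no information.

**Proposition 5** *(i) Let $\tilde\rho:\mathbb R\to[0,\infty)$ vanish on $(-\infty,0]$. If (10) or (11) holds with $\tilde\rho$ in place of $\rho$ on all two-point spaces, then $\tilde\rho\ge\rho$.*

*(ii) For each $p\in(0,1)$ there are functions $f_j\le0$ on uniform discrete cubes such that $Ee^{f_j}\to p$ and both sides of (11) tend to $I(p)$, even with $V^+$ in place of $V^\rho$. Moreover,*

$$S_{f_j}(1)\to\ln\frac1p,\quad \sigma_{f_j}(f_j)\to0,\quad E_{f_j}\sqrt{V^+(f_j)}\to\frac{I(p)}p,\quad E_{f_j}\left[V^+(f_j)\right]\to\infty.$$

**Proof.** (i) Since $I=J$ near $0$, in either case the proof of Corollary 4 gives $S_f(1)\le\frac12E_f[V^{\tilde\rho}(f)]$. Let $f=t>0$ with probability $p$, and $f=0$ otherwise. Dividing by $p$ and letting $p\to0$ gives $te^t-e^t+1\le e^t\tilde\rho(t)/2$, which is the claim.

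(ii) Let $z=\Phi^{-1}(1-p)$ and $F(x)=-\lambda\min\{(z-x)_+,1\}$, with $\lambda>0$. On $\{-1,1\}^n$ put $X=n^{-1/2}\sum_kx_k$ and $f=F(X)$. Then

$$V^+(f)=\tfrac12\,\#\{k:x_k=1\}\left(F(X)-F(X-2/\sqrt n)\right)^2\le2\lambda^2.$$

As $n\to\infty$, the bounded pair $(f,V^+(f))$ converges in law to $(F(\zeta),F'(\zeta)^2)$.

Now let $\lambda\to\infty$. Then $e^F\to1_{[z,\infty)}$, while $I(e^F)$, $Fe^F$ and $F^2e^F$ tend to $0$, all boundedly. Also

$$E\left[e^{F(\zeta)}F'(\zeta)\right]=\int_0^1\lambda e^{-\lambda y}\varphi(z-y)\,dy\to I(p),$$

and $E[e^{F(\zeta)}F'(\zeta)^2]$ is $\lambda$ times this integral. A diagonal sequence has all the stated properties. ■

The same central limit argument, with $d$ blocks of coordinates and smooth $F$, turns (11) into Bobkov's functional form of the Gaussian isoperimetric inequality on $\mathbb R^d$.

Other values of $\epsilon$ in (12) give entropy bounds of a different kind.

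**Corollary 6** *For $f\in\mathcal A(\Omega)$ and $\beta>0$,*

$$\sqrt{2S_f(\beta)}\le\beta E_{\beta f}\sqrt{V^+(f)}+\sqrt{\beta\,\sigma_{\beta f}(f)}+2.$$

**Proof.** Let $g=\beta(f-E_{\beta f}[f])$, so that $Ee^g=e^{-S_f(\beta)}$. By (8), (12) and (7),

$$\sqrt{2S_f(\beta)}-1\le w(Ee^g)\le E_{\beta f}\left[1+\sqrt{2g_-}+\beta\sqrt{V^+(f)}\right].$$

Conclude by Jensen's inequality and $E_{\beta f}[2g_-]=E_{\beta f}|g|\le\beta\sigma_{\beta f}(f)$. ■

In comparison, (1) reads $\sqrt{2S_f(\beta)}\le\beta\sqrt{E_{\beta f}[V^+(f)]}$. Along the sequences of Proposition 5 (ii), with $\beta=1$, this bound diverges. Corollary 6 is accurate in the limit to within the additive constant $2$, since $I(p)/p\le\sqrt{2\ln(1/p)}$.

## 5 Localizing the bound

Theorem 3 can be applied near a single level of a function. For this we truncate the exponential smoothly. Set

$$\kappa(x)=\frac1{\cosh(x/3)},\qquad\psi(x)=e^x\kappa(x),\qquad\theta(x)=\frac{\psi'(x)}{\psi(x)}=1-\frac13\tanh\frac x3 .$$

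The function $\theta$ decreases from $4/3$ to $2/3$, and $-\theta'\le1/9$. Moreover $\int\kappa=\int\kappa\theta=3\pi$ and $\int|x|\kappa(x)\,dx\le36$.

Since $\ln\psi$ is concave, the usual chain rule for $V^+$ does not apply to it. The gap between $V^\rho$ and $V^+$ compensates for this.

**Lemma 7** *Let $g\in\mathcal A(\Omega)$, $s\in\mathbb R$ and $p(s)=E\psi(g-s)$. Then, with $x=g-s$,*

$$w(p(s))\,p(s)\le E\left[\psi(x)\sqrt{1+2\theta(x)x_-+\theta(x)^2V^+(g)}\right].$$

**Proof.** For real $x$ and $d\ge0$ put $D=\theta(x)d$. Then

$$\ln\psi(x)-\ln\psi(x-d)\le\theta(x)d+d^2/18\le D+D^2/8.$$

By (3),

$$\rho(D+D^2/8)\le D^2\,\frac{1+D/4+D^2/64}{1+D/3+D^2/24}\le D^2.$$

As $\rho$ and $\psi$ are nondecreasing, it follows that $V^\rho(\ln\psi(g-s))\le\theta(g-s)^2V^+(g)$. Also $(-\ln\psi(x))_+\le\theta(x)x_-$, so (7) gives $w(\psi(x))^2\le1+2\theta(x)x_-$. Now apply (10) to $\ln\psi(g-s)$. ■

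Inequality (1) bounds the thermal mean of the log-density $\ln(d\mu_{\beta f}/d\mu)$. Lemma 7 gives a corresponding bound for every moment of $\sqrt{V^+}$ of order at least one.

**Corollary 8** *For every $\alpha\ge1$ there is a constant $C_\alpha$, depending only on $\alpha$, such that for $f\in\mathcal A(\Omega)$, $\beta>0$ and $g=\ln(d\mu_{\beta f}/d\mu)$,*

$$\left\|\sqrt{2g_+}\right\|_{L^\alpha(\mu_{\beta f})}\le\beta\left\|\sqrt{V^+(f)}\right\|_{L^\alpha(\mu_{\beta f})}+C_\alpha .$$

**Proof.** Write $V=V^+(g)=\beta^2V^+(f)$. Since $Ee^g=1$, we have $p(s)\le e^{-s}$. For $s>0$, Lemma 7 and (8) give

$$\sqrt{2s}\,E_{\beta f}[\kappa(g-s)]\le E_{\beta f}\left[\kappa(g-s)\left(2+2\sqrt{|g-s|}+\theta(g-s)\sqrt V\right)\right].$$

Enlarge $(\Omega,\mu_{\beta f})$ by independent variables $\xi$ and $\xi'$ with densities $\kappa/(3\pi)$ and $\kappa\theta/(3\pi)$. Put

$$y=\big\|\sqrt{2(g-\xi)_+}\big\|_\alpha,\qquad b=\big\|2+2\sqrt{|\xi|}\big\|_\alpha,\qquad b'=\big\|\sqrt{2|\xi-\xi'|}\big\|_\alpha .$$

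Then $\|\sqrt{2(g-\xi')_+}\|_\alpha\le y+b'$. Multiply the previous inequality by $(2s)^{(\alpha-1)/2}/(3\pi)$ and integrate over $s>0$. Hölder's inequality yields

$$y^\alpha\le b\,y^{\alpha-1}+(y+b')^{\alpha-1}\|\sqrt V\|_\alpha .$$

If $y>b$, it follows that

$$\|\sqrt V\|_\alpha\ge(y-b)(1+b'/y)^{1-\alpha}\ge y-b-(\alpha-1)b'.$$

The resulting bound on $y$ is trivial if $y\le b$. Finally, $\|\sqrt{2g_+}\|_\alpha\le y+\|\sqrt{2|\xi|}\|_\alpha$. ■

For Gaussian measure, inequalities of this type go back to Adams [2] and, for $\alpha=1$, to Ledoux [9]. The coefficient $\beta$ is optimal for each $\alpha$. Indeed, for $f=n^{-1/2}\sum_kx_k$ on the uniform cube, as $n\to\infty$ the norm on the right tends to $1$ and the left side tends to $\beta+O_\alpha(1)$.

We turn to tail bounds.

**Theorem 9** *Let $f\in\mathcal A(\Omega)$ satisfy $V^+(f)\le af+b$, where $a\ge0$ and $v=aE[f]+b>0$. For $t>0$ put $r=2t/(\sqrt v+\sqrt{v+at})$. Then*

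$$\Pr\{f-Ef\ge t\}\le\min\left\{1,\frac{15}r\right\}e^{-r^2/2}.$$

*In particular, $V^+(f)\le v$ implies*

$$\Pr\{f-Ef\ge t\}\le\min\left\{1,\frac{15\sqrt v}{t}\right\}e^{-t^2/(2v)}.$$

**Proof.** As in [1], inserting (1) in (6) gives $\Lambda\le a\beta\Lambda/2+v\beta^2/2$ for $\Lambda=\ln Ee^{\beta(f-Ef)}$. Take $\beta=r/\sqrt{v+at}$ and $g=\beta(f-Ef-t)$. Then $1-a\beta/2=\sqrt{v/(v+at)}>0$, and

$$\ln Ee^g\le\frac{v\beta^2}{2-a\beta}-\beta t=-\frac{r^2}2,\qquad V^+(g)\le r^2+a\beta g\le r^2+2g_+ .$$

Markov's inequality settles the case $r\le15$, so let $r>15$. With $p$ as in Lemma 7, define

$$q(s)=e^{s+r^2/2}p(s)=e^{r^2/2}E\left[e^g\kappa(g-s)\right].$$

Then $q\le1$ and $\int q\le3\pi$. Since $\Pr\{g\ge0\}\le p(0)=e^{-r^2/2}q(0)$, we must show that $q(0)\le15/r$.

For $s\le0$ and $x=g-s$ we have $V^+(g)\le r^2+2x_+$. As $\theta\ge 2/3$, and $\theta\le1$ on $[0,\infty)$, the square root in Lemma 7 is at most

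$$\theta r+\frac{1+2\theta x_-+2\theta^2x_+}{2\theta r}\le\theta r+\frac{3/4+|x|}{r}.$$

Using $p'(s)=-E[\psi(x)\theta(x)]$, we obtain

$$q'(s)\le\left(1-\frac{w(p(s))}r\right)q(s)+\frac{h(s)}{r^2}, \tag{13}$$

where $h(s)=e^{r^2/2}E\left[e^g\kappa(g-s)(3/4+|g-s|)\right]$. Note that $\int h\le9\pi/4+36<44$.

Now let $s=-ry$ with $0\le y\le2$, and write $w=w(p(s))$. We claim that

$$r-w\le1.1\,(y+1/4). \tag{14}$$

We may assume $w<r$. From $p(s)\le e^{ry-r^2/2}$, (8) and $\ln(2\pi r^2)\le r/2$, we get

$$w^2\ge r^2-2r(y+1/4)\ge0.7\,r^2.$$

So $r+w\ge1.83\,r$, and (14) follows on dividing $r^2-w^2$ by $r+w$.

Finally, integrate the derivative of $(1+s/(2r))\,q(s)$ over $[-2r,0]$. By (13) and (14),

$$q(0)\le\frac{3\pi}r\max_{0\le y\le2}\left[\frac12+1.1\left(1-\frac y2\right)\left(y+\frac14\right)\right]+\frac{44}{r^2}\le\frac{3.6\,\pi}r+\frac{44}{15\,r}<\frac{15}r .$$

■

Since $r^2/2\ge t^2/(2v+at)$, Theorem 9 contains the tail bounds of Corollaries 3 and 4 in [1], and gains the factor $15/r$ once $r>15$. We have not optimized the constant $15$, but for $a=0$ it cannot be lowered below $1/\sqrt{2\pi}$. To see this, let $f=-n^{-1/4}\sum_kX_k$, with independent Bernoulli variables $X_k$ of mean $n^{-1/2}$. Then $V^+(f)\le1$, and $f-Ef$ is asymptotically standard normal.

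Such a factor was obtained for sums by Talagrand [13], and for martingales and functions with bounded differences by Pinelis [12] and Bentkus [3]. Those results impose a deterministic bound for each coordinate. Theorem 9 requires only a bound on $V^+$. It therefore applies, with $a=0$ and $v=1$, to every convex function of independent $[0,1]$-valued variables which is $1$-Lipschitz for the Euclidean norm.
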